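# Fibonacci Width Bounds for Binary Decision Diagrams by Direct Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Bergman, Cire, van Hoeve and Hooker on the exact reduced, zero-suppressed binary decision diagram (BDD) for the independent sets of a graph. The theorem states that if the vertices are ordered along a maximal path decomposition, which every graph has, then layer $j$ contains at most $\mathrm{Fib}_{j+1}$ nodes. We replace the nested inductions of their proof by one observation: each node is determined by a set of earlier vertices, no two of which are consecutive. The argument also lowers the bound to $\mathrm{Fib}_j$, which is best possible for these orderings.

## 1. Introduction

The cost of solving an optimization problem with a binary decision diagram (BDD) is governed by the widths of its layers, and these depend heavily on the order of the variables. Under an arbitrary order, layer $j$ can have $2^{j-1}$ nodes. For the independent set problem, Bergman et al. (2014, Theorem 5) show that every graph has an ordering under which layer $j$ of the exact reduced BDD has at most $\mathrm{Fib}_{j+1}$ nodes, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$. Any *maximal path decomposition ordering* has this property. This is their one width bound that applies to all graphs, and it is the main theorem considered here.

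Their proof follows the pool of nodes that await placement during compilation. It first treats a Hamiltonian path, splitting the pool into two classes and combining three inequalities to obtain a recurrence. It then derives separate estimates for the two iterations that follow the end of a path, and finishes with an induction over the paths.

In this paper we count the nodes directly. We label each node with a minimal independent set that produces its state. The last vertex of a path affects no later vertex, so it never appears in a label. Any other vertex is adjacent to its successor, so a label never contains two consecutive vertices. The Fibonacci numbers count such sets. This treats all the paths at once, needs no comparison of successive pools, and improves the layer bound to $\mathrm{Fib}_j$.

We begin with earlier work and the necessary definitions. We next describe BDD compilation and verify it from first principles, using a single induction for both exact and relaxed BDDs (Theorems 1 and 2 of Bergman et al. 2014). We then prove the width bound and give graphs that attain it.

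## 2. Previous Work

BDDs in their reduced form go back to Bryant (1986), the zero-suppressed variant to Minato (1993), and relaxed diagrams to Andersen et al. (2007). Maximal path decomposition orderings and the Fibonacci bound were introduced by Bergman et al. (2012). We take the compilation algorithm and the description of its states from Bergman et al. (2014). Morrison et al. (2014) obtain a Fibonacci-type bound for a different diagram, which represents the maximal independent sets.

The ingredients of our argument are known. That Fibonacci numbers count the independent sets of a path is classical (Prodinger and Tichy 1982). They therefore bound the number of independent sets of any graph with a Hamiltonian path, as used for example by Cheon et al. (2020). Representing a neighborhood across a cut by a minimal set of vertices is a standard device in the study of boolean-width (Bui-Xuan et al. 2011). Razgon (2021) counts neighborhoods of independent sets to bound BDD size, and discards redundant vertices to obtain a bound in terms of induced matchings. Our contribution is to observe that minimal representatives reduce the theorem, for any number of paths, to the classical count.

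The verification in Section 4 is included so that no result about the algorithm has to be assumed. It is the usual dynamic programming argument, and general conditions for valid node merger are given by Hooker (2017).

## 3. Binary Decision Diagrams

Let $G=(V,E)$ be a simple graph with $n\ge 1$ vertices, ordered as $v_1,\ldots,v_n$. Put $V_j=\{v_j,\ldots,v_n\}$ and $V_{n+1}=\emptyset$. For $S\subseteq V$, let $\mathrm{Ind}(S)$ be the family of independent subsets of $S$, and let $N(S)$ consist of the vertices in $S$ together with their neighbors. We abbreviate $N(\{v\})$ to $N(v)$.

The BDDs we consider have layers $L_1,\ldots,L_{n+1}$, with $L_1=\{r\}$ and $L_{n+1}=\{t\}$. The *width* of layer $j$ is $\omega_j=|L_j|$. Every node $u\ne t$ has a *0-arc* to a node $b_0(u)$ and a *1-arc* to a node $b_1(u)$, both in deeper layers. A path represents the set of those $v_j$ for which it leaves layer $j$ by a 1-arc. Vertices of skipped layers are thus omitted, which is the *zero-suppressed* convention.

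Let $\mathrm{Sol}(u)$ be the family of sets represented by $u$–$t$ paths. A BDD is *exact* if $\mathrm{Sol}(r)=\mathrm{Ind}(V)$ and *relaxed* if $\mathrm{Sol}(r)\supseteq\mathrm{Ind}(V)$. It is *reduced* if no two nodes on a layer are roots of identical subdiagrams.

## 4. Exact and Relaxed BDD Compilation

Algorithm 1 restates the procedure of Bergman et al. (2014). Each node $u$ carries a *state* $s(u)\subseteq V$. Exact compilation omits Step 2, while relaxed compilation uses it to reduce the layer to a prescribed width. It does not matter whether the ordering is fixed beforehand or chosen during the run.

> **Algorithm 1** BDD Compilation
>
> Start with a pool containing only $r$, with $s(r)=V$. For $j=1,\ldots,n$:
>
> 1. Move every pool node whose state contains $v_j$ to $L_j$.
> 2. Optionally, and as often as desired, merge several nodes of $L_j$ into one. The merged node receives their incoming arcs and the union of their states.
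> 3. For each $u\in L_j$, let $b_0(u)$ and $b_1(u)$ be the pool nodes with states $s(u)\setminus\{v_j\}$ and $s(u)\setminus N(v_j)$, respectively, creating them if they are absent.

Let $P_j$ be the pool at the start of iteration $j$. The pool is nonempty after each iteration, and the states in $P_j$ are distinct subsets of $V_j$. The final pool therefore has a single node, with state $\emptyset$, which we take as $t$.

**Theorem 1** *For any graph, ordering and choice of mergers, Algorithm 1 returns a relaxed BDD. Without mergers, it returns an exact reduced BDD.*

*Proof.* In the finished diagram, each $u\in L_j$ with $j\le n$ satisfies

$$s(b_0(u))\supseteq s(u)\setminus\{v_j\},\qquad s(b_1(u))\supseteq s(u)\setminus N(v_j), \tag{1}$$

because equality holds when the arcs are created and later mergers can only enlarge the states at their heads. Since $v_j\in s(u)$, we also have

$$\begin{aligned}
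\mathrm{Ind}(s(u))&=\mathrm{Ind}(s(u)\setminus\{v_j\})\ \cup\ \{T\cup\{v_j\}\mid T\in\mathrm{Ind}(s(u)\setminus N(v_j))\},\\
\mathrm{Sol}(u)&=\mathrm{Sol}(b_0(u))\ \cup\ \{T\cup\{v_j\}\mid T\in\mathrm{Sol}(b_1(u))\}.
\end{aligned}$$

Starting from $\mathrm{Sol}(t)=\{\emptyset\}=\mathrm{Ind}(\emptyset)$, induction up the layers gives $\mathrm{Sol}(u)\supseteq\mathrm{Ind}(s(u))$ for all $u$. The case $u=r$ shows that the BDD is relaxed.

Without mergers, (1) holds with equality, and the same induction gives $\mathrm{Sol}(u)=\mathrm{Ind}(s(u))$. So the BDD is exact. Nodes on a layer have different states and hence different families $\mathrm{Sol}(u)$, so it is also reduced. □

From now on we consider only exact compilation. Its states have an explicit description, valid for any ordering.

**Lemma 1** *Without mergers, the states in $P_j$ are precisely the sets $V_j\setminus N(I)$ for $I\in\mathrm{Ind}(\{v_1,\ldots,v_{j-1}\})$.*

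*Proof.* For $j=1$ the only choice is $I=\emptyset$, which gives $s(r)$. In iteration $j$, the state $V_j\setminus N(I)$ gives rise to $V_{j+1}\setminus N(I)$, either by staying in the pool or through a 0-arc. It also gives rise to $V_{j+1}\setminus N(I\cup\{v_j\})$, through a 1-arc, exactly when $v_j\notin N(I)$. This is the condition for $I\cup\{v_j\}$ to be independent, so the statement passes from $j$ to $j+1$. □

## 5. Variable Ordering

An ordering is a *maximal path decomposition ordering* if it can be cut into consecutive blocks such that each block lists the vertices of a path in order, and the last vertex of each block has no neighbor in a later block. Every graph has one: start at any vertex, keep moving to an unlisted neighbor, and begin a new block at any unlisted vertex when this is impossible. The only property we need follows at once from the definition:

$$\text{if } v_i \text{ has a neighbor later in the ordering, then } v_i \text{ is adjacent to } v_{i+1}. \tag{2}$$

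Recall also that $\mathrm{Fib}_{m+2}$ subsets of $\{1,\ldots,m\}$ contain no two consecutive integers. Indeed, the counts for $m=0,1$ are $1,2$, and splitting on whether $m$ is present gives the Fibonacci recurrence.

**Theorem 2** *For any graph and any maximal path decomposition ordering, the exact reduced BDD built by Algorithm 1 satisfies*

$$|P_j|\le \mathrm{Fib}_{j+1}\quad\text{and}\quad \omega_j\le \mathrm{Fib}_j\qquad\text{for } j=1,\ldots,n.$$

*In particular, every graph has an ordering with $\omega_j\le\mathrm{Fib}_{j+1}$ for all these $j$.*

*Proof.* For each $u\in P_j$, use Lemma 1 to choose an inclusion-minimal independent set $I\subseteq\{v_1,\ldots,v_{j-1}\}$ with $s(u)=V_j\setminus N(I)$. Different nodes receive different sets, since their states differ.

Every $v_i\in I$ has a neighbor in $V_j$, or else it could be dropped from $I$. By (2), it is adjacent to $v_{i+1}$. As $I$ is independent, it contains no two consecutive vertices, which leaves at most $\mathrm{Fib}_{j+1}$ possibilities for $I$.

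If $u\in L_j$ and $j\ge2$, then $v_j\notin N(I)$, so also $v_{j-1}\notin I$. This leaves at most $\mathrm{Fib}_j$ possibilities. Finally, $\omega_1=1=\mathrm{Fib}_1$. □

Neither bound can be lowered for this class of orderings. Take a path $v_1,\ldots,v_m$ and attach a leaf to each of its vertices. List the path first, then the leaf of $v_m$, and then the other leaves. This is a maximal path decomposition ordering. For $j\le m$, the leaves missing from $V_j\setminus N(I)$ identify $I$, so different sets $I$ in Lemma 1 give different states. Such a state contains $v_j$ exactly when $v_{j-1}\notin I$. Hence $|P_j|=\mathrm{Fib}_{j+1}$ and $\omega_j=\mathrm{Fib}_j$ for all $j\le m$.

## 6. Conclusions

We obtained the Fibonacci width bound for independent set BDDs by mapping the nodes injectively to sets with no two consecutive elements. The passage from one path to the next, which required its own analysis in the original proof, is handled by choosing these sets to be minimal. The same map shows that, under a maximal path decomposition ordering, the exact worst-case width of layer $j$ is $\mathrm{Fib}_j$.
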